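# An Elementary Proof of a Corrected Limit Theorem for Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang and Kuk (2004) state that a Bayesian neural network has finite posterior moments, and that its Monte Carlo average converges almost surely to the regression function and is asymptotically normal about it. The last two claims are false as printed, so the theorem cannot be proved at its printed strength. We give an elementary proof of a corrected version. Posterior moments are finite for every regression function once the sample size is twice the number of weights. Suppose that the covariates have a finite mean and that the regression function is itself a network, as the original argument requires. Then the average from a stationary sampler converges almost surely at almost every point, uniformly in the length of the run. At atoms of the covariate distribution, approximability by networks of the given size is enough. For a fixed sample and a geometrically ergodic sampler, normality holds about the posterior mean. A sign test takes the place of Laplace's method.

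**KEY WORDS:** Bayesian model averaging; Bayesian neural network; Improper prior; Markov chain Monte Carlo; Posterior consistency; Sign test.

## 1. INTRODUCTION

Model-based survey estimation predicts unsampled values from a regression

$$y_i=g(x_i)+\sigma_0e_i,\qquad i=1,2,\dots,n. \tag{1}$$

Liang and Kuk (2004) take the $e_i$ to be Student $t$ variables, model $g$ by a neural network, and predict at $x_0$ by averaging $M$ posterior draws. Their Theorem 2.1 makes three claims: (a) the network output has a finite posterior moment of order $2+\delta$ for large $n$; (b) the average tends to $g(x_0)$ almost surely as $n,M\to\infty$; (c) its error, multiplied by $M^{1/2}$, tends to a nondegenerate normal law.

Their proof rests on asymptotic normality of the posterior (Walker 1969) and on Laplace's method, and it meets three obstacles. First, both tools need a nonsingular Hessian, which a network with a redundant unit does not have. Second, the prior on the scale is improper, so the existence of the posterior needs proof. Third, the passage from (b) to (c) overlooks that the error of the posterior mean is also multiplied by $M^{1/2}$.

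Other work on neural network posteriors avoids the Hessian by measuring error globally. Lee (2000) proves Hellinger consistency through bracketing entropy, and Kong and Kim (2025) obtain concentration rates for deep networks. Nguyen, Westerhout and Arbel (2026) need only a prior mass condition, but work with a fractional posterior. These results allow networks of growing size. They do not give almost sure convergence of the ordinary posterior mean at a point, and we know of no earlier complete proof of (b).

Our argument borrows several ideas. The separate treatment of the numerator and denominator of the posterior, with a test controlling the former, is due to Schwartz (1965). Amewou-Atisso, Ghosal, Ghosh and Ramamoorthi (2003) apply her method to regression with symmetric errors. Choi and Schervish (2007) combine it with a derivative bound, which spreads a discrepancy at one point over a neighbourhood. Fernández and Steel (1999) show how exact fits can make a Student $t$ posterior improper.

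The simplification in this paper comes from one observation. A network that is too high near $x_0$ makes the conditional median of $y$ too high there, whatever its weights and scale. One sign test therefore rejects all such networks at once. The consistency argument needs no expansion, identifiability or entropy bound, and no consistency result for the scale.

Section 2 states the corrected theorem. Section 3 shows that the printed claim (c) is false and that (b) needs a hypothesis on $g$. Section 4 records what remains unsettled. The theorem is proved in the Appendix.

## 2. POSTERIOR AVERAGING WITH BAYESIAN NEURAL NETWORKS

### 2.1 The Model

In (1), let $x_1,x_2,\dots$ be independent with law $P$ on $\mathbb R^p$. Let $e_1,e_2,\dots$ be independent of these and of each other, with the Student density $t$ on $\nu>2$ degrees of freedom. The function $g$ is measurable and $\sigma_0>0$. The sample of size $n$ consists of the first $n$ pairs.

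Fix the number $H\ge1$ of hidden units. (Liang and Kuk write $M$ both for this number and for the number of draws.) The network is

$$f_w(x)=\alpha_0+\alpha'x+\sum_{j=1}^H\beta_j\tanh(\gamma_{j0}+\gamma_j'x). \tag{2}$$

Its weights form a vector $w\in\mathbb R^U$, where $U=(H+1)(p+1)+H$, and $\|w\|$ denotes the maximum norm. An absent connection has weight zero.

The prior $\Pi$ of Liang and Kuk picks one of finitely many structures and gives the active weights independent centred normal laws. The fully connected structure has positive probability. We use only two consequences:

$$\int e^{a\|w\|^2}\,\Pi(dw)<\infty\ \text{ for some }a>0,\qquad \Pi(dw)\ge c_K\,dw\ \text{ on each bounded set }K, \tag{3}$$

with $c_K>0$. Put $\theta=(w,\sigma)$ and $p_\theta(y\mid x)=\sigma^{-1}t\{(y-f_w(x))/\sigma\}$. Their posterior is

$$\pi_n(d\theta)\propto L_n(\theta)\,\Pi(dw)\,\frac{d\sigma}{\sigma},\qquad L_n(\theta)=\prod_{i=1}^np_\theta(y_i\mid x_i). \tag{4}$$

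Given the data, a sampler with target $\pi_n$ produces draws $\theta_{n,j}=(w_{n,j},\sigma_{n,j})$. We call it *stationary* if these form a stationary sequence with marginal law $\pi_n$. The Monte Carlo average and the posterior mean are

$$\bar g_{n,M}(x_0)=\frac1M\sum_{j=1}^Mf_{w_{n,j}}(x_0),\qquad m_n(x_0)=\int f_w(x_0)\,d\pi_n .$$

### 2.2 The Limit Theorem

We use three general facts about samplers, none of which involves the network. The first is the maximal ergodic inequality (Durrett 2019, section 6.2): a stationary sequence $X_j\ge0$ satisfies

$$\Pr\Big(\sup_{M\ge1}\frac1M\sum_{j=1}^MX_j>\varepsilon\Big)\le\frac{EX_1}{\varepsilon}. \tag{5}$$

The other two concern a Harris ergodic chain with invariant law $\pi$ and any starting point. If $E_\pi|h|<\infty$, the averages $\bar h_M$ of $h$ along the chain tend to $E_\pi h$ almost surely (Tierney 1994). If the chain is also geometrically ergodic and $E_\pi|h|^{2+\delta}<\infty$ for some $\delta>0$, then

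$$M^{1/2}(\bar h_M-E_\pi h)\to N(0,\tau^2) \tag{6}$$

in distribution, where $\tau^2<\infty$ is the sum of the stationary autocovariances of $h$ over all integer lags (Chan and Geyer 1994; Jones 2004, Theorem 9). Liang and Kuk also take these two facts from the literature.

For consistency we assume one of the following conditions.

**(A)** For some $w^*$, $g=f_{w^*}$ holds $P$-almost everywhere.

**(B)** $\inf_w\int|f_w-g|\,dP=0$.

Neither appears in the printed theorem. However, its proof assumes that the network can approximate $g$ arbitrarily well, and its equation (28) uses equality of $g$ with the optimal network, which is (A). Its equation (27) also needs second moments of the covariates, whereas we need only the first.

**Theorem 2.1** *Consider the model (1) and the posterior (4).*

*(a) For any $g$ and $P$, with probability one, $\pi_n$ is proper and*

$$\int|f_w(x_0)|^q\,d\pi_n<\infty\qquad\text{for all }n\ge2U,\ x_0\in\mathbb R^p,\ q>0. \tag{7}$$

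*(b) Suppose $\int|x|\,dP<\infty$. Under (A) for $P$-almost every $x_0$, and under (B) for every atom $x_0$ of $P$,*

$$\int|f_w(x_0)-g(x_0)|^q\,d\pi_n\to0\quad\text{a.s. for all }q>0, \tag{8}$$

*as $n\to\infty$. At these points, stationary samplers satisfy*

$$\sup_{M\ge1}|\bar g_{n,M}(x_0)-g(x_0)|\to0\quad\text{a.s.}, \tag{9}$$

*and Harris ergodic samplers with any starting points satisfy $\lim_n\lim_M\bar g_{n,M}(x_0)=g(x_0)$ a.s.*

*(c) For any $g$, $P$ and $x_0$, and almost every sample of size $n\ge2U$, a geometrically ergodic Harris chain with target $\pi_n$ satisfies*

$$M^{1/2}\{\bar g_{n,M}(x_0)-m_n(x_0)\}\to N(0,\tau_n^2) \tag{10}$$

*in distribution as $M\to\infty$, given the sample. Here $\tau_n^2<\infty$, and $\tau_n^2>0$ if the chain is reversible.*

Part (a) is stronger than the printed claim. Statement (9) lets $n$ and $M$ grow in any relation to each other, and under (A) Fubini's theorem extends it to a point $x_0$ drawn independently from $P$. Statement (10) is the variant that Liang and Kuk propose for small populations in their equation (14).

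### 2.3 Covariates with Finitely Many Values

If $P$ is carried by $N$ points and $H\ge N-1$, then (A) holds for every $g$. To see this, choose $u$ so that $u'x$ takes $N$ distinct values on these points, and place thresholds $b_1,\dots,b_{N-1}$ between consecutive values. As $s\to\infty$, the constant function and the functions $\tanh\{s(u'x-b_j)\}$ converge on these points to a basis of $\mathbb R^N$. They therefore form a basis for large $s$.

## 3. TWO COUNTEREXAMPLES

### 3.1 Normality about the Regression Function

The printed claim (c) is that

$$T_{n,M}=M^{1/2}\{\bar g_{n,M}(x_0)-g(x_0)\}$$

tends to $N(0,\tau_*^2)$, with $\tau_*^2>0$, as $n\to\infty$ and $M\to\infty$.

**Proposition 3.1** *Under the hypotheses of Theorem 2.1(b), this fails for every stationary sampler, both as a double limit and with $n\to\infty$ taken first. With $M\to\infty$ taken first, it fails for independent draws from $\pi_n$.*

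**Proof.** Let $d_n$ be the supremum in (9), so that $|T_{n,M}|\le M^{1/2}d_n$. Then $T_{n,M}\to0$ almost surely for each fixed $M$. Also $T_{n,M_n}\to0$ in probability if $M_n\to\infty$ slowly enough. This proves the first assertion.

Now take independent draws, fix the data, and let $M\to\infty$. If $m_n(x_0)\ne g(x_0)$, then $|T_{n,M}|\to\infty$. Otherwise $T_{n,M}\to N(0,v_n)$, where $v_n=\int\{f_w(x_0)-g(x_0)\}^2d\pi_n$. In both cases

$$\lim_M\Pr(1<|T_{n,M}|<2\mid\text{data})\le\min(1,v_n).$$

The right side tends to zero by (8), and so does its expectation. A nondegenerate normal limit would give a positive value. ∎

### 3.2 Consistency for an Arbitrary Regression Function

**Proposition 3.2** *Let $p=1$, $P=N(0,1)$ and $g(x)=\sin x$. For every $H$ there are stationary, uniformly ergodic samplers for which almost sure convergence of $\bar g_{n,n}(x_0)$ to $g(x_0)$ fails on a set of $x_0$ of positive probability.*

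**Proof.** Start the $n$th chain from $\pi_n$. At each step, redraw from $\pi_n$ with probability $n^{-3}$ and otherwise stay. By the Borel–Cantelli lemma, almost surely $\bar g_{n,n}$ is a single network for all large $n$. If the convergence held for almost every $x_0$, Fubini's theorem would give networks converging to $\sin x$ almost everywhere. Their numbers of sign changes would be unbounded.

However, $f_w'(x)\prod_j\cosh^2(\gamma_{j0}+\gamma_jx)$ is a linear combination of at most $3^H$ real exponentials. By Rolle's theorem it either vanishes identically or has fewer than $3^H$ real zeros. Hence $f_w$ changes sign at most $3^H$ times, a contradiction. ∎

## 4. DISCUSSION

Theorem 2.1 gives the printed claim (a) in full. It gives (b) under the representation hypothesis that the original proof uses, and it replaces the false claim (c) by (10). We have not settled (b) at points of probability zero when $g$ satisfies (B) but not (A).

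At atoms, the proof also makes the appeal to universal approximation precise. Step 4 below needs only one network whose $L^1(P)$ error lies below a threshold that does not depend on $H$. Networks of the form (2), with $H$ unrestricted, are dense in $L^1(P)$ when $\int|x|\,dP<\infty$ (Hornik 1991, Theorem 1). Under that moment condition, take any integrable $g$, any atom $x_0$ and any $\varepsilon>0$. Then for all sufficiently large $H$, the upper limit of the supremum in (9) is almost surely at most $3\varepsilon$.

## APPENDIX

Below, $C$ and $c$ are positive constants that may change from line to line and never depend on $n$, $w$, $\sigma$ or $R$. Since $\tanh$ and its derivative are bounded by one, for $R\ge1$ and $\|w\|,\|\tilde w\|\le R$ we have

$$\begin{aligned}|f_w(x)|&\le CR(1+|x|),\\ |f_w(x)-f_{\tilde w}(x)|&\le CR(1+|x|)\|w-\tilde w\|,\\ |f_w(x)-f_w(\tilde x)|&\le CR^2|x-\tilde x|.\end{aligned} \tag{11}$$

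Since $\nu>2$, we also have

$$\sigma^{-1}t(r/\sigma)\le C\min(\sigma^{-1},\ \sigma^2|r|^{-3}). \tag{12}$$

One lemma deals with the improper prior. Put $k=2U$.

**Lemma A.1** *With probability one there is a constant $C$ such that $\int_0^\infty L_k(w,\sigma)\,d\sigma/\sigma\le C(1+\|w\|)^C$ for all $w$.*

**Proof.** Condition on $x_1,\dots,x_k$, and fix a set $I$ of $U+1$ of these indices. For an integer $R\ge1$, put $d=R^{-2U-2}$ and cover $\{\|w\|\le R\}$ by at most $C(R^2/d)^U$ cubes of side $d/R$. By (11), the vector $(f_w(x_i))_{i\in I}$ varies by at most $Cd$ on each cube. The points of $\mathbb R^{U+1}$ within maximum distance $d$ of some such vector therefore fill a volume of at most

$$C(R^2/d)^Ud^{U+1}=CR^{-2}.$$

The vector $(y_i)_{i\in I}$ has a bounded density, and there are finitely many sets $I$. By the Borel–Cantelli lemma, there is almost surely an integer $R_0\ge1$ such that

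$$\max_{i\in I}|y_i-f_w(x_i)|>R^{-2U-2}\qquad\text{for all }I,\ R\ge R_0,\ \|w\|\le R.$$

Given $w$, take $R=R_0+\lceil\|w\|\rceil$. At least $U$ of the $2U$ residuals then exceed $d=R^{-2U-2}$ in absolute value. Apply the second bound in (12) to $U$ of these and the first bound to the rest, which gives $L_k\le C\sigma^Ud^{-3U}$. The first bound alone gives $L_k\le C\sigma^{-2U}$. Integrate the former over $\sigma\le1$ and the latter over $\sigma>1$. ∎

### Proof of Theorem 2.1

Condition throughout on the first $k$ observations, and put $\mu(d\theta)=L_k(\theta)\Pi(dw)\,d\sigma/\sigma$. By (3) and Lemma A.1, with $b=a/2$,

$$\int e^{b\|w\|^2}d\mu<\infty. \tag{13}$$

Let $p_0(y\mid x)$ be the true conditional density. For $n\ge k$, define

$$\ell_n(\theta)=\prod_{i=k+1}^n\frac{p_\theta(y_i\mid x_i)}{p_0(y_i\mid x_i)},\qquad Z_n=\int\ell_n\,d\mu>0,$$

so that $d\pi_n=\ell_n\,d\mu/Z_n$. Write $\Pr_\theta$ for the law of observations $k+1,\dots,n$ when $p_\theta$ replaces $p_0$. For $\varphi\ge0$ and an event $G$ determined by these observations, Tonelli's theorem gives

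$$E\Big(1_G\int\varphi\,\ell_n\,d\mu\Big)=\int\varphi(\theta)\Pr\nolimits_\theta(G)\,d\mu. \tag{14}$$

**Part (a).** In (14), take $G$ to be the sure event and $\varphi=e^{b\|w\|^2}$. By (13), $\int e^{b\|w\|^2}\ell_n\,d\mu$ is almost surely finite for every $n\ge k$. Hence $Z_n<\infty$, and (7) follows from (11).

**Part (b).** Fix $\varepsilon>0$ and an integer $q\ge1$, and put

$$\Delta(w)=f_w(x_0)-g(x_0),\qquad\varphi=|\Delta|^q\,1\{|\Delta|>2\varepsilon\},\qquad V_n=\int\varphi\,\ell_n\,d\mu.$$

We shall show that

$$\int\varphi\,d\pi_n=V_n/Z_n=o(n^{-2})\quad\text{a.s.} \tag{15}$$

*Step 1: the denominator.* Both $t'(z)/t(z)$ and $zt'(z)/t(z)$ are bounded. So on the strip $|s-\log\sigma_0|\le1$, the function $(r,s)\mapsto\log\{e^{-s}t(e^{-s}r)\}$ has partial derivatives bounded by some $C_0=C_0(\nu,\sigma_0)$.

Fix any $w^*$. On the box $\|w-w^*\|\le1/n$, $|\log\sigma-\log\sigma_0|\le1/n$, the bounds (11) give

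$$\log\ell_n(\theta)\ge-C_0\sum_{i=1}^n|f_{w^*}(x_i)-g(x_i)|-\frac Cn\sum_{i=1}^n(1+|x_i|).$$

The last term is almost surely bounded, by the strong law of large numbers. Since $L_k$ is positive and continuous, (3) shows that the box has $\mu$-measure at least $cn^{-U-1}$. Thus, almost surely,

$$Z_n\ge c\,n^{-U-1}\exp\Big\{-C_0\sum_{i=1}^n|f_{w^*}(x_i)-g(x_i)|\Big\}. \tag{16}$$

*Step 2: the sign test.* For a set $B_n$ with $P(B_n)>0$, put $\kappa=\Pr(\sigma_0|e_1|<\varepsilon)$ and

$$S^\pm=\frac1{n-k}\sum_{i=k+1}^n1_{B_n}(x_i)\operatorname{sgn}\big[\pm\{y_i-g(x_i)\}-\varepsilon\big].$$

Under the true law, both statistics have mean $-\kappa P(B_n)$.

Call $\theta$ *separated* if, for one choice of sign, $\pm(f_w-g)>\varepsilon$ throughout $B_n$. Under $\Pr_\theta$, the conditional median of $y_i$ is $f_w(x_i)$. For separated $\theta$, the corresponding statistic therefore has nonnegative mean, whatever the value of $\sigma$.

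Let $G_n$ be the event $\max(S^+,S^-)\le-\kappa P(B_n)/2$. Hoeffding's (1963) inequality says that an average of $l$ independent variables in $[-1,1]$ deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-ls^2/2}$. With $\eta_n=\exp\{-(n-k)\kappa^2P(B_n)^2/8\}$, it gives

$$\Pr(G_n^c)\le2\eta_n,\qquad\Pr\nolimits_\theta(G_n)\le\eta_n\ \text{ for every separated }\theta. \tag{17}$$

*Step 3: condition (A).* Changing $g$ on a $P$-null set, we may assume $g=f_{w^*}$. Then (16) reads $Z_n\ge cn^{-U-1}$.

Within any cube of the integer lattice, consider the dyadic cubes of side $2^{-j}$ whose probability is below $2^{-(p+1)j}$. Their total probability is at most $2^{-j}$. By the Borel–Cantelli lemma, $P$-almost every $x_0$ lies in only finitely many of them as $j$ varies. Fix such an $x_0$, and let $B_n$ be the dyadic cube containing it with $j=\lceil3\log_2\log n\rceil$. For large $n$ we have $P(B_n)\ge n^{-1/4}$, and so $\eta_n\le e^{-c\sqrt n}$.

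If $\|w\|\le\log n$, then by (11) the function $f_w-g$ varies on $B_n$ by at most $C(\log n)^2(\log n)^{-3}$. This is less than $\varepsilon$ for large $n$, so every $\theta$ with $\varphi(\theta)>0$ and $\|w\|\le\log n$ is separated. By (14), (17) and (13),

$$E(1_{G_n}V_n)\le\eta_n\int\varphi\,d\mu+\int_{\|w\|>\log n}\varphi\,d\mu\le Ce^{-c(\log n)^2}.$$

Hence $\sum_nn^{U+3}1_{G_n}V_n$ is almost surely finite. By (17), almost surely $G_n$ occurs for all large $n$. Thus $V_n=o(n^{-U-3})$, which proves (15).

*Step 4: condition (B) at an atom.* Take $B_n=\{x_0\}$ and $\rho=\kappa^2P(\{x_0\})^2/16$. Every $\theta$ with $\varphi(\theta)>0$ is now separated, so $E(1_{G_n}V_n)\le Ce^{-2\rho n}$. As in Step 3, $V_n=o(e^{-\rho n})$ almost surely.

Choose $w^*$ with $\int|f_{w^*}-g|\,dP<\rho/(2C_0)$. By (16) and the strong law, $Z_n\ge cn^{-U-1}e^{-\rho n/2}$ for large $n$. This again proves (15).

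*Step 5: the averages.* Since $|\Delta|^q\le(2\varepsilon)^q+\varphi$, letting $\varepsilon\to0$ along a sequence in (15) gives (8) for integer $q$. Jensen's inequality gives it for all $q>0$. In particular $m_n(x_0)\to g(x_0)$, and the statement for Harris ergodic samplers follows from (7) and the ergodic theorem.

For a stationary sampler, take $q=1$. Then

$$|\bar g_{n,M}(x_0)-g(x_0)|\le2\varepsilon+\frac1M\sum_{j=1}^M\varphi(\theta_{n,j}).$$

Given the data, (5) shows that the supremum in (9) exceeds $3\varepsilon$ with probability at most $\varepsilon^{-1}\int\varphi\,d\pi_n$. These probabilities are summable by (15), and the Borel–Cantelli lemma gives (9).

**Part (c).** By (7), the function $h(\theta)=f_w(x_0)$ has a finite third moment, so (6) gives (10).

If the chain is reversible and geometrically ergodic, its transition operator $Q$ on the mean-zero functions in $L^2(\pi_n)$ is self-adjoint with norm $r<1$ (Roberts and Rosenthal 1997, Theorem 2.1). With $h_0=h-m_n(x_0)$,

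$$\tau_n^2=\langle h_0,(I+Q)(I-Q)^{-1}h_0\rangle\ge\frac{1-r}{1+r}\operatorname{var}_{\pi_n}(h).$$

By (3), every $\pi_n$-null set is Lebesgue-null. Since $h$ is $\alpha_0$ plus a function of the other weights, it is not constant Lebesgue-almost everywhere. Its posterior variance is therefore positive. ∎
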